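# Continuity of the oriented distance for paraconvex values under all equivalent norms characterizes finite dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Huerga, Jiménez, Novo and Vílchez proved that the oriented distance to a Hausdorff continuous set-valued map with closed convex values is continuous. We study how far convexity can be relaxed on Michael's scale of $\alpha$-paraconvex sets. We also treat the corresponding statements for cosmically Hausdorff continuous ordering maps and for the upper convergence of weak minimal solutions. All three statements hold for every $\alpha<1$ in finite-dimensional normed spaces and in Hilbert spaces, and for $\alpha<1/2$ in every normed space. They fail in $\ell_1$ for $\alpha>3/4$. Our main result gives an absolute constant $\alpha_0<1$ such that every infinite-dimensional Banach space has an equivalent norm in which all three fail for $\alpha_0$-paraconvex values. For separable spaces, the counterexample comes from a paraconvex set with nonempty bounded complement.

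**KEYWORDS**
Oriented distance; Paraconvex set; Cancellation law; Variable ordering structure; Renorming

**AMS CLASSIFICATION**
49J53, 46B03, 52A30, 90C29

## 1. Introduction

In vector optimization with a variable ordering structure, each point $y$ of the image space has its own cone $\mathcal K(y)$. Eichfelder [1] characterized weak minimality in this setting through the oriented distance $D$ of Hiriart-Urruty [2]. To pass to the limit in that characterization, one needs $D(b,A)$ to depend continuously on the set $A$.

Hausdorff convergence does not ensure this, because a small hole in $A$ can change $D(b,A)$ by a large amount. Huerga, Jiménez, Novo and Vílchez [3] gave two remedies. The first is to assume that the complements also vary continuously. Their results on ordering maps and on weak minimal solutions use this assumption [3, Theorems 4.8 and 5.2]. The second is to assume closed convex values, so that Rådström's cancellation law [4] makes the continuity of the complements automatic [3, Proposition 3.8 and Corollary 3.9]. This improved a result of Han [5] for compact convex values.

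Recent extensions of the cancellation law [6,7] weaken its boundedness hypothesis. Here we weaken convexity, using Michael's $\alpha$-paraconvex sets [8]. The value $\alpha=0$ corresponds to convexity. For each fixed $\alpha<1$ these sets still satisfy Michael's selection theorem in every Banach space, and so they are retracts of the space (see [8–10]). One might therefore expect that they cannot have small holes either. As far as we know, this question has not been studied.

We prove that the expectation is correct in finite-dimensional normed spaces, with constants that depend only on $\alpha$. It is also correct in Hilbert spaces, and in all normed spaces if $\alpha<1/2$. Although these estimates do not involve the dimension, they fail in every infinite-dimensional Banach space after an equivalent renorming, for one absolute value $\alpha_0<1$ (Theorem 5.2). Thus no isomorphic hypothesis satisfied by some infinite-dimensional Banach space, not even isomorphism to $\ell_2$, extends [3, Corollary 3.9] to all paraconvex values.

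Several of our tools come from earlier work. The iteration in Theorem 3.1 follows Michael [8]. Its Hilbert case uses the relation between convexity defects and the slope of the distance function, studied in Euclidean spaces in [11]. The counterexamples use triangular systems of the kind introduced by James [12], unit balls with added vertices as in Schachermayer [13], and a variant of the Lipschitz maps without approximate fixed points of Benyamini, Lin and Sternfeld [14,15].

Section 2 contains the definitions and two auxiliary lemmas. The positive results are in Section 3. In Section 4 we construct paraconvex sets for which cancellation fails, and in Section 5 we turn them into ordering maps.

## 2. Preliminaries

Let $Y$ be a real normed space. We write $B(y,r)$ for open balls, $\mathbb B$ for the closed unit ball, $H$ for the Hausdorff distance, and $t^\pm=\max\{\pm t,0\}$. For $\emptyset\ne A\ne Y$, the oriented distance is
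$$D(y,A)=d(y,A)-d(y,A^c).$$
It is 1-Lipschitz in $y$ and is negative exactly on $\operatorname{int}A$.

**Definition 2.1** ([8]). Let $\alpha\ge0$. A nonempty closed set $A\subset Y$ is *$\alpha$-paraconvex* if
$$d(q,A)\le\alpha r\quad\text{for all }z\in Y,\ r>0\text{ and }q\in\operatorname{co}(A\cap B(z,r)).$$

It suffices to test convex combinations of points of a dense subset of $A$. The property is invariant under dilations, but it depends on the norm.

An *ordering map* $\mathcal K:Y\rightrightarrows Y$ takes as values cones different from $\{0\}$ and $Y$. It is *cosmically H-continuous* if $y\mapsto\mathcal K(y)\cap\mathbb B$ is continuous for $H$. For a normed space $X$ and $F:X\rightrightarrows Y$, put
$$g_b(x)=D(b,F(x)),\qquad g_b^{\mathcal K}(y)=D(b-y,\mathcal K(y)).$$
Given $f:X\to Y$ and $S\subset X$, the set of weak minimal solutions is
$$W(f,S)=\{x_0\in S: f(x_0)\notin f(x)+\operatorname{int}\mathcal K(f(x))\text{ for all }x\in S\}.$$
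This notion is used in [3] for solid convex cones, and we keep the same formula for general cones. The symbol $\operatorname{Ls}$ denotes the Painlevé–Kuratowski upper limit.

For a given norm on $Y$ and a given $\alpha$, we consider three statements.

- **(P1)** If $F$ is continuous for $H$ and has $\alpha$-paraconvex values different from $Y$, then every $g_b$ is continuous.
- **(P2)** If $\mathcal K$ is a cosmically H-continuous ordering map with $\alpha$-paraconvex values, then every $g_b^{\mathcal K}$ is continuous.
- **(P3)** If $\mathcal K$ is as in (P2), $f$ is continuous and $S_n\to S$ in the Painlevé–Kuratowski sense, then $\operatorname{Ls}W(f,S_n)\subset W(f,S)$.

For $\alpha=0$, (P1) follows from [3, Corollary 3.9(iii)]. Statements (P2) and (P3) ask whether paraconvexity can replace the hypothesis on $\mathcal K^c$ in [3, Theorems 4.8 and 5.2].

**Lemma 2.2.** *Let $(p_i)$ be a dense sequence in an infinite-dimensional normed space. There is a biorthogonal system $(v_n,v_n^*)$ of vectors and functionals of norm one such that $v_n^*(p_i)=0$ for $i\le n$. In particular, $(v_n^*)$ is weak\* null.*

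*Proof.* We use the Krein–Krasnosel'skii–Milman lemma [16, Lemma 2.c.8]: if $E,E'$ are finite-dimensional subspaces and $\dim E'>\dim E$, then some unit vector of $E'$ has distance 1 from $E$. Choose $v_n$ in this way, with $E=\operatorname{span}\{p_1,\dots,p_n,v_1,\dots,v_{n-1}\}$ and $E'\subset\bigcap_{m<n}\ker v_m^*$. The Hahn–Banach theorem gives $v_n^*$. □

The next lemma adapts the idea of [14,15].

**Lemma 2.3.** *There is a Lipschitz map $G:c_0\to\ell_1$ such that $\|G(\xi)\|_1\le1$ and $\|\xi-G(\xi)\|_\infty\ge1/100$ for all $\xi$.*

*Proof.* Let $\chi_1,\chi_2,\dots$ be the unit vectors. Let $\gamma:\mathbb R\to\ell_1$ be affine on each $[n,n+1]$, with $\gamma(n)=\chi_n$ for $n\ge1$ and $\gamma(t)=\chi_1$ for $t\le1$. Put $c=1/100$, and let $\rho(\xi)$ be the distance in $c_0$ from $\xi$ to $\gamma(\mathbb R)$. For $\rho(\xi)<5c$ define
$$\tau(\xi)=\frac{\sum_m m(\xi_m-5c)^+}{\sum_m(\xi_m-5c)^+}.$$
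Suppose that $\|\xi-\gamma(t)\|_\infty<5c$, with $t\in[n,n+1]$ and $n\ge1$. Only the indices $n$ and $n+1$ contribute, and the denominator is at least $4/5$. Hence $\tau(\xi)\in[n,n+1]$, and $\tau$ is locally Lipschitz with a uniform constant.

Put $\theta_j=\min\{1,(\rho/c-j)^+\}$ for $j=1,2$. Define
$$G=(1-\theta_2)\,\gamma(\tau+2-4\theta_1)+\theta_2\chi_1\quad\text{where }\rho<5c,$$
and $G=\chi_1$ where $\rho\ge3c$. The two definitions agree on the overlap. The map is locally Lipschitz with a uniform constant, hence Lipschitz.

If $\rho\le c$, or if $2c\le\rho\le3c$ and $n\ge2$, then $G(\xi)$ vanishes at the indices $n$ and $n+1$, whereas $\max\{\xi_n,\xi_{n+1}\}\ge1/2-5c$. In every other case $G(\xi)\in\gamma(\mathbb R)$ and $\rho(\xi)\ge c$. □

## 3. Continuity for paraconvex values

**Assumption A.** One of the following holds, and $C$ is defined accordingly.

(a) $\dim Y<\infty$, $\alpha<1$ and $C=1/(1-\alpha)$.

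(b) $Y$ is a Hilbert space, $\alpha<1$ and $C=(1+\alpha)/(1-\alpha)$.

(c) $\alpha<1/2$ and $C=1/(1-2\alpha)$.

The following result takes the place of the cancellation law.

**Theorem 3.1.** *Let Assumption A hold and let $A$ be $\alpha$-paraconvex. If $d(\cdot,A)\le\varepsilon$ on $B(x,R)$ and $R>C\varepsilon$, then $x\in A$.*

*Proof.* Put $\theta=\alpha$ in case (a) and $\theta=2\alpha$ in case (c). We claim that
$$d(\cdot,A)<\varepsilon\text{ on }y+\varepsilon\mathbb B\quad\Longrightarrow\quad d(y,A)\le\theta\varepsilon. \tag{1}$$

In case (a), cover $y+\varepsilon\mathbb B$ by finitely many balls $B(a_l,\varepsilon)$ with $a_l\in A$. A partition of unity gives a continuous map $s$ with $s(p)\in\operatorname{co}(A\cap B(p,\varepsilon))$. By Brouwer's theorem, $p\mapsto y+p-s(p)$ has a fixed point $p\in y+\varepsilon\mathbb B$. Then $y=s(p)$, which gives (1).

In case (c), it suffices to show that $y\in\operatorname{cl}\operatorname{co}(A\cap B(y,2\varepsilon))$. Otherwise there are a norm-one functional $\varphi$ and $\sigma>0$ with $\varphi(a-y)\le-\sigma$ for all $a\in A\cap B(y,2\varepsilon)$. Choose a unit vector $u$ with $\varphi(u)>1-\sigma/\varepsilon$. Any $a\in A\cap B(y+\varepsilon u,\varepsilon)$ contradicts this inequality.

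Apply (1) with radii decreasing to $\varepsilon$. It shows that $d(\cdot,A)\le\theta\varepsilon$ on $B(x,R-\varepsilon)$. Since $R>\sum_{n\ge0}\theta^n\varepsilon$, iteration gives $d(x,A)=0$.

In case (b), put $\gamma=1/C$ and suppose that $d_0=d(x,A)>0$. Every $q\in\operatorname{co}(A\cap B(x,(1+\gamma)d_0))$ satisfies
$$\|x-q\|\ge d_0-\alpha(1+\gamma)d_0=\gamma d_0.$$
So there is a unit vector $u$ with $\langle x-q,u\rangle\ge\gamma d_0$ for all such $q$. Let $0\le t\le\gamma d_0/2$. For $a\in A\cap B(x,(1+\gamma)d_0)$ we have
$$\|x+tu-a\|^2\ge d_0^2+2t\gamma d_0+t^2\ge(d_0+\gamma t)^2.$$
For the other points of $A$ we have $\|x+tu-a\|\ge(1+\gamma)d_0-t\ge d_0+\gamma t$. Thus $d(x+tu,A)\ge d_0+\gamma t$. Repeating this step gives, for each $R'<R$, a point of $B(x,R)$ at distance greater than $\gamma R'$ from $A$. Hence $\gamma R\le\varepsilon$, a contradiction. □

**Corollary 3.2.** *Under Assumption A, any two $\alpha$-paraconvex sets $A,A'\ne Y$ satisfy*
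$$|D(b,A)-D(b,A')|\le(1+C)H(A,A')\quad\text{for all }b\in Y,$$
*and (P1), (P2) and (P3) hold.*

*Proof.* Let $\varepsilon=H(A,A')<\infty$. If $b\notin A'$, then $D(b,A)\le D(b,A')+\varepsilon$. Suppose that $b\in A'$ and put $R=-D(b,A')$. If $R>C\varepsilon$, Theorem 3.1 gives $B(b,R-C\varepsilon)\subset A$, so $D(b,A)\le-R+C\varepsilon$. Otherwise $D(b,A)\le\varepsilon\le-R+(1+C)\varepsilon$. By symmetry we obtain the estimate and (P1).

If $A,A'$ are cones and $\|b\|\le1$, this argument uses only points of $A'$ of norm at most 2, because $0\in A'\setminus\operatorname{int}A'$. By homogeneity,
$$|D(b,A)-D(b,A')|\le2(1+C)\|b\|\,H(A\cap\mathbb B,A'\cap\mathbb B)\quad\text{for all }b.$$
So $(b,y)\mapsto D(b-y,\mathcal K(y))$ is jointly continuous, which proves (P2).

For (P3) we argue as in [3, Theorem 5.2]. Let $x_n\in W(f,S_n)$ converge to $x_0$ along a subsequence. Then $x_0\in S$. Given $x\in S$, choose $z_n\in S_n$ with $z_n\to x$, and pass to the limit in $D(f(x_n)-f(z_n),\mathcal K(f(z_n)))\ge0$. □

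## 4. Paraconvex sets for which cancellation fails

For $A\subset Y$ write $A_t=tA$ if $t>0$, and $A_0=Y$.

**Definition 4.1.** An *$\alpha$-sieve* is an $\alpha$-paraconvex set $A$ such that $0\notin A$ and, for some $M>0$,
$$H(A_s,A_t)\le M|s-t|\quad\text{for all }s,t\ge0.$$

A sieve is a proper subset at finite Hausdorff distance from $Y$. It therefore violates the conclusion of Theorem 3.1 for every value of $C$.

**Lemma 4.2.** *(i) An $\alpha$-paraconvex set whose complement is bounded and contains $0$ is an $\alpha$-sieve.*

*(ii) Let $Q:Y\to Z$ be a bounded linear surjection between Banach spaces. If $Z$ has an $\alpha$-sieve, then $Y$ has one for some equivalent norm.*

*Proof.* (i) Let $A^c\subset B(0,M)$, so that $d(\cdot,A_t)\le Mt$. If $\max\{s,t\}\ge2\min\{s,t\}$, this gives $H(A_s,A_t)\le2M|s-t|$. Otherwise each $x\in A_s\setminus A_t$ satisfies $d(x,A_t)\le\|(t/s)x-x\|\le2M|s-t|$, and the same holds with $s$ and $t$ exchanged.

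(ii) Let $|\cdot|$ be the norm of $Y$. By the open mapping theorem there is $\varepsilon>0$ such that each $z$ has a preimage $y$ with $\varepsilon|y|\le\|z\|$. For the norm $\max\{\|Qy\|,\varepsilon|y|\}$ we have $\|Q\|\le1$ and $d(y,Q^{-1}E)=d(Qy,E)$ for all $E\subset Z$. Hence the preimage of an $\alpha$-sieve is an $\alpha$-sieve. □

**Proposition 4.3.** *(i) In $\ell_1$ with its usual norm, the set $\{x:\sup_n\sum_{m\ge n}x_m\ge1\}$ is a $3/4$-sieve.*

*(ii) Let $Y$ be a Banach space whose dual contains a weak\* null sequence that is not weakly null. For each $\alpha>3/4$, $Y$ has an $\alpha$-sieve for some equivalent norm.*

*Proof.* We begin with (ii). Fix $\varepsilon\in(0,1)$. By passing to a subsequence and rescaling, we obtain a bounded weak\* null sequence $(f_n)$ and $\Phi\in Y^{**}$ with $\Phi(f_n)=1$ for all $n$. Helly's theorem gives a bounded sequence $(u_m)$ with $f_n(u_m)=1$ for $n\le m$. After passing to a further subsequence, $|f_n(u_m)|\le\varepsilon$ for $n>m$.

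Take as the new unit ball the closed convex hull of the vectors $\pm u_m$ and of a small ball on which all $|f_n|\le\varepsilon$. Then $\|f_n\|=\|u_n\|=f_n(u_n)=1$. Put $p=\sup_nf_n\ge0$ and $A=\{p\ge1\}$. We have $d(x,A_t)=(t-p(x))^+$ for $t\ge0$, so only paraconvexity remains to be checked.

Let $q=\sum_l\mu_la_l$ be a convex combination of points of $A\cap B(z,r)$. Since $(f_n)$ is weak\* null, there are indices $n_l$ with $f_{n_l}(a_l)\ge1$. Put $\lambda_n=\sum_{n_l=n}\mu_l$ and $\bar f=\sum_n\lambda_nf_n$. Evaluation on the generators of the unit ball gives
$$\|f_n-\bar f\|\le\max\Big\{\sum_{j<n}\lambda_j,\ \sum_{j>n}\lambda_j\Big\}+2\varepsilon.$$
Using $p\ge\bar f$ and $\sum_l\mu_l(f_{n_l}-\bar f)=0$, we obtain
$$1-p(q)\le\sum_l\mu_l(f_{n_l}-\bar f)(a_l-z)\le r\Big(\int_0^1\max\{t,1-t\}\,dt+2\varepsilon\Big)=\Big(\frac34+2\varepsilon\Big)r.$$
This proves (ii). For (i), use the same computation with $\varepsilon=0$, the unit vectors $u_m$ and $f_n(x)=\sum_{m\ge n}x_m$. □

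Proposition 4.3 does not apply to reflexive spaces. The next theorem does, and it is our main construction.

**Theorem 4.4.** *There is an absolute constant $\alpha_1<1$ with the following property. Every separable infinite-dimensional Banach space has an equivalent norm for which some $\alpha_1$-paraconvex set has a bounded complement containing $0$.*

We first fix the notation and prove a lemma. Let $(Y,|\cdot|)$ be the space, and put
$$C_0=2\cdot10^5,\qquad C_1=2C_0,\qquad C_2=600C_1,\qquad\delta=6/C_2=1/(100C_1).$$
Let $\kappa>0$ be a small absolute constant, and put
$$\beta=\kappa^3,\qquad\eta=\kappa/400,\qquad k=\lceil\beta^{-4}\rceil.$$
Constants in $O(\cdot)$ are absolute and independent of $\kappa$. We take $\kappa$ small enough for the finitely many comparisons made below, such as $O(\kappa^{3/2})\le\delta\kappa$.

Fix a dense sequence $(p_i)$ of nonzero vectors and apply Lemma 2.2. Define
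$$e_j=\kappa^2v_{2j},\qquad f_j=\kappa^{-2}v_{2j}^*,\qquad N(x)=|x|+\max_{|I|\le k}\sum_{j\in I}|f_j(x)|.$$
The maximum is attained because $f_j(x)\to0$, and $N$ is an equivalent norm.

Let $Ty=(v_{2n-1}^*(y))_n\in c_0$. With $G$ from Lemma 2.3, put
$$\zeta(y)=-\eta\sum_nG(Ty/\eta)_n\,v_{2n-1},\qquad\nu(y)=N(y+\zeta(y)),\qquad w(y)=\frac{y+\zeta(y)}{\nu(y)}.$$
Then $f_j\circ\zeta=0$, $N(\zeta(y))\le\eta$, and $\zeta$ is $O(1)$-Lipschitz for $N$. Moreover,
$$\nu(y)\ge\|Ty-\eta G(Ty/\eta)\|_\infty\ge\eta/100.$$
It follows that
$$N(w(y')-w(y))=O\big(N(y'-y)/\nu(y)\big). \tag{2}$$
In particular, $\kappa w$ is $O(1)$-Lipschitz for $N$.

**Lemma 4.5.** *Let $N(y)\le3/\beta$, $0\le\tau\le4$, $x=y+\tau\kappa w(y)$ and $\theta=\tau\kappa/\nu(y)$.*

*(i) We have $f_j(x)=(1+\theta)f_j(y)$ for all $j$, and $N(x)\ge N(y)+\tau\kappa-2\eta\min\{1,\theta\}$.*

*(ii) Let $(\lambda_j)_{j\in J}$ be a finite probability vector and $\bar e=\sum_j\lambda_je_j$. Put*
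$$\Lambda(y)=\sum_{j\in J,\ f_j(y)\ge\beta^2}\lambda_j,\qquad m(y)=\max_{I\subset J,\ |I|\le k}\ \sum_{j\in I}f_j(y)^-.$$
*Then $N(x+r\bar e)\ge N(x)+r\Lambda(y)-\kappa^2r-C_0m(y)$ for all $r\ge0$.*

*Proof.* (i) Apply the triangle inequality to each of the expressions
$$x=(1+\theta)(y+\zeta(y))-\zeta(y)=(1+\theta)y+\theta\zeta(y),$$
and use $|\nu(y)-N(y)|\le\eta$. The second expression also gives the formula for $f_j(x)$.

(ii) Let $I$ attain the maximum in $N(x)$. It contains every $j$ with $f_j(y)\ge\beta^2$, since otherwise $N(x)\ge k\beta^2>3/\beta+4\kappa$. Use the same set $I$ for $x+r\bar e$. For $j\in I\cap J$, the $j$th term increases by $r\lambda_j$ if $f_j(y)\ge0$, and otherwise decreases by at most $(1+\theta)f_j(y)^-$. Finally, $1+\theta\le C_0$ and $|\bar e|\le\kappa^2$. □

*Proof of Theorem 4.4.* **The norm.** Put $w_i=p_i/N(p_i)$ and $u_i=e_i+\kappa w_i$. Then $f_i(u_i)=1$, and $f_j(u_i)=0$ for $j>i$. Let $\|\cdot\|$ be the norm whose unit ball is
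$$\operatorname{cl}\operatorname{co}\big(\{\pm u_i:i\ge1\}\cup\{N\le\kappa\}\big).$$
It satisfies $N/2\le\|\cdot\|\le N/\kappa$. On every generator other than $\pm u_i$ we have $|f_i|\le\kappa$. Checking on generators and using convexity, we obtain
$$\|f_i\|=1,\qquad\|f_i-f_j\|\le1+\kappa,\qquad N(U-u_i)\le3(1-f_i(U))\ \text{ if }\|U\|\le1. \tag{3}$$

**The set.** Define
$$P_i(x)=\max\Big\{\sum_{j\in I}f_j(x)^-:I\subset\{i+1,i+2,\dots\},\ |I|\le k\Big\},$$
$$h_i(x)=N(x-f_i(x)e_i)-\kappa f_i(x)-C_1P_i(x)-C_2\kappa\,N\big(w(x-f_i(x)u_i)-w_i\big),$$
$$\psi_i=f_i+\beta h_i,\qquad A=\operatorname{cl}\bigcup_i\{\psi_i\ge1\}.$$

The idea is as follows. Each set $\{\psi_i\ge1\}$ is close to a half-space and is reached fastest along $u_i$. The dangerous convex combinations are long averages of these directions. The penalties in $h_i$ make such an average drift in a direction that increases $N$, and this brings it closer to $A$.

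The function $P_i$ is 1-Lipschitz for $N$, nonincreasing along each $e_j$, and constant along $u_i$. The functions $h_i$ are $O(1)$-Lipschitz for $N$. Along $u_i$, the difference quotients of $\psi_i$ lie in $[1-2\beta\kappa,1]$. Along generators other than $\pm u_i$, their absolute values are at most $\kappa+O(\beta)$. Hence $\psi_i$ is 1-Lipschitz for $\|\cdot\|$. Also $\psi_i\le2N$, so $0\notin A$.

From now on, $d$ refers to $\|\cdot\|$. If $d(x,A)>t\ge0$, then $\psi_i(x+tu_i)<1$ for all $i$. Let $i\to\infty$ along a subsequence with $w_i\to w(x)$. Since $f_i(x)\to0$ and $P_i(x)\to0$, we get
$$d(x,A)>t\ge0\quad\Longrightarrow\quad t+\beta\big[N(x+t\kappa w(x))-\kappa t\big]\le1. \tag{4}$$
Taking $t=0$ shows that $A^c\subset\{N\le1/\beta\}$.

We now prove that $A$ is $(1-\beta^2)$-paraconvex. Suppose not. Then there is a convex combination $q=\sum_l\mu_la_l$, with all $\mu_l>0$, such that
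$$\psi_{i_l}(a_l)\ge1,\qquad\|a_l-z\|<r,\qquad d(q,A)>r':=(1-\beta^2)r.$$
By (4), $r\le2$ and $N(q)\le1/\beta$. Put
$$J=\{i_l\},\quad\lambda_j=\sum_{i_l=j}\mu_l,\quad t_j=f_j(z),\quad U_l=\frac{a_l-z}{r},\quad V=\frac{q-z}{r}.$$
Let $\bar e$, $\bar w$ and $\bar f$ be the $\lambda$-averages of $e_j$, $w_j$ and $f_j$. We have
$$\psi_j(z)\ge1-r\quad\text{and}\quad\psi_j(q+r'u_j)<1\qquad(j\in J). \tag{5}$$

**Step 1: $V$ is close to a long average of the $u_j$.** Put $s_l=1-f_{i_l}(U_l)\ge0$ and $s=\sum_l\mu_ls_l$. Comparing the values of $\psi_{i_l}$ at $a_l$ and at $q+r'u_{i_l}$ gives
$$s_l+f_{i_l}(V)\le O(\beta)\le\kappa^2. \tag{6}$$
By (3), $\|f_j-\bar f\|\le(1+\kappa)(1-\lambda_j)$. Averaging (6), we get
$$\kappa^2\ge s+\bar f(V)=\sum_l\mu_l\big[1-(f_{i_l}-\bar f)(U_l)\big]\ge\sum_j\lambda_j^2-\kappa.$$
Therefore
$$\max_j\lambda_j\le\sqrt{2\kappa},\qquad|J|\ge1/(2\kappa). \tag{7}$$
The vector $\lambda/\sqrt{2\kappa}$ has entries in $[0,1]$ and sum at most $k$. It is thus a convex combination of indicators of sets with at most $k$ elements, and so $|\bar f|\le\sqrt{2\kappa}\,N$.

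Write $V=\bar e+\kappa\bar w+E$. By (3), $N(E)\le3s$. Since $\bar f(\bar e)\ge0$, we have $s\le\kappa^2+\sqrt{2\kappa}\,(\kappa+3s)$. Consequently,
$$V=\bar e+\kappa\bar w+E,\qquad N(E)=O(\kappa^{3/2}). \tag{8}$$

**Step 2: constraints on the centre $z$.** Put $\Delta=r-1+\beta N(z)$. We have
$$h_j(z)\le N(z)-C_1P_j(z)-C_2\kappa N(w(z)-w_j)+O(|t_j|).$$
Hence (5) gives, for $j\in J$,
$$\beta C_1P_j(z)+\beta C_2\kappa N(w(z)-w_j)\le\Delta+t_j+|t_j|/2. \tag{9}$$
If $m(z)>0$, let $j$ be the least index in $J$ with $t_j<0$. Then $m(z)\le|t_j|+P_j(z)$, and $\beta C_1\le1/2$. So (9) yields, in all cases,
$$\beta C_0m(z)\le\Delta^+/2. \tag{10}$$
Since the left side of (9) is nonnegative, we also have
$$\Delta<0\quad\Longrightarrow\quad t_j\ge\tfrac23|\Delta|\ \text{ for all }j\in J. \tag{11}$$

Either $r\ge1/4$ or $N(z)\ge1/(6\kappa)$. Indeed, if both fail, then $\Delta\le-1/2$, so $t_j\ge1/3$ on $J$. By (7) this gives $N(z)\ge1/(6\kappa)$, a contradiction.

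It follows that every $y$ with $N(y-z)=O(1)$ satisfies $N(y)\le3/\beta$ and
$$r\ge1/4\quad\text{or}\quad\nu(y)\ge1/(7\kappa). \tag{12}$$
For such $y$ and $0\le\tau\le2r$, the error term in Lemma 4.5(i) is at most $8\eta r=\kappa r/50$. The two parts of the lemma together give
$$N(y+\tau\kappa w(y)+r\bar e)\ge N(y)+\tau\kappa+r\Lambda(y)-\kappa r/40-C_0m(y). \tag{13}$$

**Step 3: all $t_j$, $j\in J$, are positive.** Apply (4) with $(x,t)=(q,r')$, and Lemma 4.5(i) with $y=q$. This gives
$$\Delta+\beta\,(N(q)-N(z))\le\beta^2r+\beta\kappa r/50\le\beta\kappa r/40. \tag{14}$$
By (8), and (13) with $y=z$ and $\tau=0$,
$$N(q)-N(z)\ge-1.1\,\kappa r-C_0m(z).$$
With (10) and (14), this yields $\Delta-\Delta^+/2\le\frac98\beta\kappa r$. Hence $\Delta\le\frac92\beta\kappa$.

Call $j\in J$ *large* if $t_j\ge\beta^2$, and *small* otherwise. Let $\Lambda=\Lambda(z)$ be the total weight of the large indices. For small $j$, the right side of (9) is at most $6\beta\kappa$, so
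$$N(w_j-w(z))\le\delta\qquad(j\text{ small}). \tag{15}$$
Thus $N(\bar w-w(z))\le\delta+2\Lambda$, and (8) becomes
$$V=\bar e+\kappa w(z)+E',\qquad N(E')\le2\kappa(\delta+\Lambda). \tag{16}$$
Now (13), with $y=z$ and $\tau=r$, gives the better bound
$$N(q)-N(z)\ge0.9\,\kappa r-C_0m(z).$$
Using (10) and (14) again, we get $\Delta-\Delta^+/2\le-\frac78\beta\kappa r$. So $\Delta\le-\frac78\beta\kappa r$, and (11) shows that
$$t_j\ge\beta\kappa r/2>0\qquad(j\in J). \tag{17}$$

**Step 4: choice of an index.** Let $J'$ be the set of large indices if $\Lambda\ge1/2$, and the set of small indices otherwise. If $|J'|\le k$, then $\sum_{j\in J'}f_j(V)\ge1/2-2\kappa>0$ by (8). If $|J'|>k$, then any $k$ of the numbers $|f_j(V)|$ have sum at most $N(V)\le2$. In both cases there is $i\in J'$ such that
$$\phi:=f_i(V)\ge-2/k.$$
By (6), $|\phi|\le\kappa^2$. Moreover,
$$1>\psi_i(q)\ge(1-\beta\kappa)f_i(q)-\beta C_1N(q)-2\beta C_2\kappa,$$
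so $0<t_i=f_i(q)-r\phi=O(1)$.

Put $y=z-t_ie_i$, $\tilde y=z-t_iu_i$ and $x=q+r'u_i$. Then (12) and (13) apply at $y$ and $\tilde y$, and $m(y)=0$ by (17). The definition of $h_i$ gives
$$h_i(x)-h_i(z)\ge T_1-T_2-T_3-O(\kappa^2r),$$
where
$$T_1=N(y+rV+r\kappa w_i)-N(y)-\kappa r,\qquad T_2=C_1\,(P_i(q)-P_i(z)),$$
$$T_3=C_2\kappa\,N\big(w(\tilde y+r(V-\phi u_i))-w(\tilde y)\big).$$
If $r\ge1/4$, then $T_3\le2C_2\kappa=O(\kappa r)$. If $r<1/4$, then $T_3=O(\kappa^2r)$ by (2) and (12).

**Step 5: the contradiction.** We show that
$$h_i(x)-h_i(z)\ge\kappa r/2. \tag{18}$$

Suppose first that $\Lambda\ge1/2$. By (8), $N(V-\bar e)=O(\kappa)$. Then (13) with $\tau=0$ and (7) give
$$T_1\ge r(\Lambda-\lambda_i)-O(\kappa r)\ge r/3.$$
Since $P_i(z+r\bar e)\le P_i(z)$, we have $T_2\le O(\kappa r)$. This proves (18) in this case.

Suppose now that $\Lambda<1/2$, so that $i$ is small. By (17), $r<2\kappa^2<1/4$. Hence $T_3=O(\kappa^2r)$ and $\nu(z)\ge1$. By (2), $N(w(y)-w(z))=O(\beta^2)$. In view of (15) and (16), the vectors $y+rV+r\kappa w_i$ and $y+2r\kappa w(y)+r\bar e$ differ by at most $\kappa r(4\delta+2\Lambda)$ in the norm $N$. Since $\Lambda(y)=\Lambda$, inequality (13) with $\tau=2r$ yields
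$$T_1\ge0.9\,\kappa r+r\Lambda/2.$$
Next, (9) and $\Delta<0$ give $C_1P_i(z)\le\frac32\beta$. By (16) and Lemma 4.5(i), $P_i(q)\le(1+r\kappa)P_i(z)+rN(E')$. Therefore
$$T_2\le\tfrac32\beta\kappa r+2C_1\kappa r(\delta+\Lambda)\le\kappa r/40+r\Lambda/2.$$
Again (18) follows.

Finally, $f_i(x)-f_i(z)=r'+r\phi$. By (18) and the first inequality in (5),
$$\psi_i(x)\ge1+r\,(\beta\kappa/2-\beta^2-2/k)>1.$$
This contradicts the second inequality in (5). The theorem holds with $\alpha_1=1-\beta^2$. □

**Corollary 4.6.** *Every infinite-dimensional Banach space has an $\alpha_1$-sieve for some equivalent norm.*

*Proof.* We have $\alpha_1>3/4$. By Proposition 4.3(ii), we may assume that weak\* null sequences in $Y^*$ are weakly null. By Theorem 4.4 and Lemma 4.2, it then suffices to find a separable infinite-dimensional quotient of $Y$.

If $Y$ is reflexive, take the dual of a closed separable infinite-dimensional subspace of $Y^*$. Otherwise $Y^*$ is nonreflexive and, by our assumption, weakly sequentially complete. Rosenthal's theorem [17] says that a bounded sequence with no weakly Cauchy subsequence has a subsequence equivalent to the unit vector basis of $\ell_1$. Thus $Y^*$ contains $\ell_1$. By a theorem of Hagler and Johnson [18], a Banach space whose dual contains an unconditional basic sequence has a separable infinite-dimensional quotient. □

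## 5. Discontinuity of the scalarization and loss of convergence of weak minimal solutions

**Proposition 5.1.** *Let $A$ be an $\alpha$-sieve in a normed space $Z$, with $\alpha\le1$. Give $Y=Z\times\mathbb R$ the norm $\|x\|+|s|$. Then (P1) fails for $\alpha$, and (P2) and (P3) fail for every $\alpha'>\alpha$.*

*Proof.* Let $M$ be as in Definition 4.1 and put $b=(0,1)$. The map $F(t)=A_{|t|}\times[0,\infty)$, $t\in\mathbb R$, is Lipschitz for $H$ and has $\alpha$-paraconvex values. We have $g_b(0)=-1$ and $g_b(t)>0$ for $t\ne0$. So (P1) fails.

For $t\ge0$ define
$$K_t=\{(x,s):s\ge0,\ x\in A_{ts}\}.$$
This is a cone different from $\{0\}$ and $Y$. It is closed because $(x,u)\mapsto d(x,A_u)$ is continuous. Moving only the first coordinate and then projecting radially onto $\mathbb B$ gives
$$H(K_t\cap\mathbb B,K_{t'}\cap\mathbb B)\le2M|t-t'|.$$

Let $(\bar x,\bar s)$ be a convex combination of points $(x_l,s_l)\in K_t$ in an open ball of radius $r$. Since $|s_l-\bar s|<2r$, there are $x_l'\in A_{t\bar s}$ with $\|x_l'-x_l\|\le2Mtr$. Hence
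$$d((\bar x,\bar s),K_t)\le d(\bar x,A_{t\bar s})\le2Mtr+\alpha(1+2Mt)r\le(\alpha+4Mt)r.$$
Choose $t_0>0$ with $\alpha+4Mt_0\le\alpha'$, and put
$$\mathcal K(y)=K_{\min\{\|y\|,t_0\}}.$$
This ordering map is cosmically H-continuous and has $\alpha'$-paraconvex values.

We have $g_b^{\mathcal K}(0)=-1$. For $0<s<1$, the point $b-sb=(0,1-s)$ is not in $\mathcal K(sb)$, so $g_b^{\mathcal K}(sb)>0$. Thus (P2) fails.

Finally, let $f$ be the identity and consider the segments $S_n=[b/n,b]$, which converge to $S=[0,b]$. The same computation gives $b\in W(f,S_n)$ for all $n$, whereas $b\notin W(f,S)$. Thus (P3) fails. □

**Theorem 5.2.** *There is an absolute constant $\alpha_0<1$ such that the following are equivalent for every Banach space $Y$.*

*(i) $Y$ is finite-dimensional.*

*(ii) For every equivalent norm and every $\alpha<1$, statements (P1), (P2) and (P3) hold.*

*(iii) For every equivalent norm, at least one of (P1), (P2) and (P3) holds with $\alpha=\alpha_0$.*

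*Proof.* Fix $\alpha_0\in(\alpha_1,1)$. Corollary 3.2 shows that (i) implies (ii), and (ii) clearly implies (iii). If $Y$ is infinite-dimensional, it is isomorphic to $Z\times\mathbb R$ for a closed hyperplane $Z$. Corollary 4.6 and Proposition 5.1 give an equivalent norm for which all three statements fail. □

**Remark 1.** (i) Since $\ell_1\times\mathbb R$ with the sum norm is isometric to $\ell_1$, no renorming is needed there. Statement (P1) fails for $\alpha=3/4$, and (P2) and (P3) fail for every $\alpha>3/4$.

(ii) Renorming cannot be omitted from Theorem 5.2, by Corollary 3.2 for Hilbert spaces. The bound $\alpha<1$ for (P1) in finite dimensions is sharp, because $\mathbb R\setminus(-1,1)$ is a 1-sieve in $\mathbb R$.

(iii) For separable $Y$, the cones can be taken pointed and solid. In that case we may assume $A^c\subset B(0,M)$ and $3Mt_0\le1$, and intersect $K_t$ with the convex cone $\{\|x\|\le s\}$. If $x\notin A_{ts}$, then $\|x\|$ and $d(x,A_{ts})$ are at most $Mts$. So almost nearest points of $A_{ts}$ have norm at most $s$, and the estimates in Proposition 5.1 are unchanged.

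## 6. Conclusions

The convexity hypothesis in [3, Corollary 3.9(iii)] can be weakened to $\alpha$-paraconvexity with $\alpha<1/2$ in every normed space, and with any $\alpha<1$ in finite-dimensional spaces and Hilbert spaces. In the same ranges, continuity of the scalarization and upper convergence of weak minimal solutions need no hypothesis on the complements of the cones. Among Banach spaces, only the finite-dimensional ones admit the full range $\alpha<1$ for all equivalent norms.

We have not determined the supremum of the values of $\alpha$ for which (P1) holds in every Banach space. Our results place it in $[1/2,3/4]$. The constant $\alpha_0$ obtained here is very close to 1, and we have not tried to optimize it.
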